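# A short proof of the oracle property for fixed and random effect selections based on an asymptotically normal estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed and random effects in a generalized linear mixed model can be selected by minimizing a quadratic form, centered at an initial estimator, plus adaptive LASSO and group LASSO penalties. Lu et al. proved estimation consistency, selection consistency and the oracle property for this procedure. We give a shorter proof under the same assumptions: the dimension is fixed, the initial estimator is asymptotically normal with a nonsingular and consistently estimated covariance matrix, and the penalty weights satisfy the usual rate conditions. The three conclusions follow by evaluating one elementary inequality at three points. The proof uses no derivatives, subgradients or partitioned matrix inversion, and it obtains selection consistency without a preliminary rate of convergence for the regularized estimator.

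**Keywords:** Adaptive LASSO, exact penalty, generalized linear mixed model, least squares approximation, oracle property

## 1 Introduction

Generalized linear mixed models (GLMMs) describe clustered responses through fixed and random effects. Selecting these effects by penalized likelihood is costly, because the likelihood contains an integral over the random effects. Lu et al. [1] avoid this cost by penalizing the quadratic form given by a normal confidence density. Their objective function is a least squares approximation in the sense of Wang and Leng [2], with adaptive LASSO [3] and adaptive group LASSO [4] penalties. Their main theorem states that, given an asymptotically normal initial estimator and suitable weights, the minimizer is consistent, removes the null effects and has the oracle limit distribution.

Several arguments are available for results of this kind. Lu et al. first obtain a root-$n$ rate by the local argument of Fan and Li [5]. They insert this rate into the stationarity equations of the null effects, then solve the stationarity equations of the remaining effects, and finally identify the variance by inverting a partitioned matrix. Zou [3] combines a limit theorem for minimizers of convex processes with the Karush–Kuhn–Tucker conditions. The primal–dual witness method [6] solves a restricted problem and verifies its subgradient conditions. The closest and simplest earlier proof we know is that of Suzuki and Yoshida [7], for coordinatewise penalties. They obtain the rate by comparing the objective function at the minimizer and at the true value, and then use the two sets of stationarity equations.

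In this paper, we show that comparing values of the objective function proves the whole theorem. The main step compares the minimizer with *its own projection* onto the true model, taken in the inner product of the quadratic form. Orthogonality removes the unknown estimation error from this comparison, so no rate is needed.

The ingredients are classical. Our inequality is a version of the basic inequality for the weighted LASSO [8], and its use for estimation consistency is the argument of [7]. Comparing a point with its nearest point in a set is the idea behind Clarke's exact penalty principle [9, Proposition 2.4.3]. Our contribution is to combine them in this inner product, which we have not seen done for this theorem. No result of [1–9] is used in the proof.

Section 2 gives the model and the assumption on the initial estimator. Section 3 defines the estimators and states their properties. Section 4 compares the proofs and discusses the assumption. The complete proof of the main theorem is in the Appendix.

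## 2 Generalized linear mixed models

Suppose that $n$ independent clusters are observed. Given a standard normal vector $u_i$, the responses in cluster $i$ follow an exponential family with dispersion $\phi$ and linear predictor

$$\eta_i=X_i\beta+Z_i\Gamma u_i. \tag{1}$$

Here $\beta$ consists of an intercept and coefficients $\beta_1,\dots,\beta_{p_f}$. The matrix $\Gamma$ is lower triangular, and $\gamma$ collects the rows $\gamma_1,\dots,\gamma_{p_r+1}$ of its lower triangle. The $m$th random effect is absent exactly when $\gamma_m=0$.

Write $\theta=(\beta^T,\gamma^T,\phi)^T\in\mathbb R^p$, with $p$ fixed, and let $\theta_0$ be its true value. Let $\hat\theta$ be an initial estimator and $\hat\Sigma$ a symmetric estimator of its asymptotic covariance matrix.

**Condition C.** For a positive definite matrix $\Sigma$,
$$n^{1/2}(\hat\theta-\theta_0)\xrightarrow{D}N(0,\Sigma),\qquad \hat\Sigma\xrightarrow{P}\Sigma .$$

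This is the standing assumption of [1, Section 2], where $\hat\theta$ is the maximum likelihood estimator. Nothing else about the model is used, there or here.

Under Condition C, $\hat\Sigma$ is positive definite with probability tending to one. We work on this event, since the values of the estimators on its complement do not affect any limit below. Put $\Omega=\Sigma^{-1}$ and $\hat\Omega=\hat\Sigma^{-1}$.

## 3 Regularized estimations

### 3.1 The objective function

The estimator $\hat\theta_{\rho\tau}$ of [1] minimizes, over $\mathbb R^p$,

$$Q(\theta)=n(\hat\theta-\theta)^T\hat\Omega(\hat\theta-\theta)+n\sum_{f=1}^{p_f}\rho_f|\beta_f|+n\sum_{m=2}^{p_r+1}\tau_m\|\gamma_m\|, \tag{2}$$

where $\|\cdot\|$ is the Euclidean norm and the weights $\rho_f,\tau_m\ge0$ may depend on the data. The minimizer exists and is unique because $Q$ is continuous, coercive and strictly convex.

To treat the two penalties together, divide $\theta$ into blocks $\theta_g$: the coordinates of $\beta$, the rows $\gamma_m$, and $\phi$. The penalty is then $n\sum_g\lambda_g\|\theta_g\|$, where $\lambda_g$ is the corresponding $\rho_f$ or $\tau_m$, and $\lambda_g=0$ for the two intercepts and $\phi$.

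Let $\mathcal B$ be the set of penalized blocks whose true value is zero, and let $\mathcal A$ contain all other blocks. Subscripts $a$ and $b$ denote the coordinates in $\mathcal A$ and $\mathcal B$, so that $\theta_{0b}=0$. Define

$$a_n=\max_{g\in\mathcal A}\lambda_g,\qquad b_n=\min_{g\in\mathcal B}\lambda_g,$$

with the conventions $\max\emptyset=0$, $\min\emptyset=\infty$ and $\infty\cdot0=0$.

### 3.2 Statistical properties of the estimator

In the notation of [1], $a_n=\max(a_{f,n},a_{r,n})$ and $b_n=\min(b_{f,n},b_{r,n})$. The following is therefore Theorem 1 of that paper, with the rate in part (1) made explicit.

**Theorem 1.** *Assume Condition C and $n^{1/2}a_n\xrightarrow{P}0$.*

*(1) (Estimation consistency) We have $\hat\theta_{\rho\tau}-\theta_0=O_p(n^{-1/2})$. In particular, $\hat\theta_{\rho\tau}\xrightarrow{P}\theta_0$.*

*(2) (Selection consistency) If also $n^{1/2}b_n\xrightarrow{P}\infty$, then $\Pr(\hat\theta_{\rho\tau,b}=0)\to1$.*

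*(3) (Oracle property) If also $n^{1/2}b_n\xrightarrow{P}\infty$, then*
$$n^{1/2}(\hat\theta_{\rho\tau,a}-\theta_{0a})\xrightarrow{D}N\big(0,(\Omega_{aa})^{-1}\big),\qquad (\hat\Omega_{aa})^{-1}\xrightarrow{P}(\Omega_{aa})^{-1}.$$

The proof is given in the Appendix. Its three parts compare $\hat\theta_{\rho\tau}$ with $\theta_0$, with the projection of $\hat\theta_{\rho\tau}$ onto the true model, and with the projection of $\hat\theta$.

### 3.3 Separate estimation

Lu et al. also select the fixed and random effects separately. Let $\psi$ be a subvector of $\theta$ made up of whole blocks, and let $\hat\psi$, $\Sigma_\psi$ and $\hat\Sigma_\psi$ be the corresponding subvector and principal submatrices. Let $\hat\psi^s$ minimize

$$n(\hat\psi-\psi)^T(\hat\Sigma_\psi)^{-1}(\hat\psi-\psi)+n\sum_g\lambda_g\|\psi_g\|.$$

**Theorem 2.** *Theorem 1 holds for $\hat\psi^s$ when, in both its assumptions and its conclusions, $(\theta_0,\hat\theta,\Sigma,\hat\Sigma)$ is replaced by $(\psi_0,\hat\psi,\Sigma_\psi,\hat\Sigma_\psi)$ and $a_n,b_n$ are computed from the blocks of $\psi$.*

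The proof in the Appendix applies unchanged, as it allows any division into blocks. Condition C for $\hat\theta$ implies Condition C for $\hat\psi$. The choices $\psi=\beta$ and $\psi=\gamma$ therefore give Theorems 2 and 3 of [1].

## 4 Discussion

We have derived the three properties from a single inequality, numbered (6) in the Appendix. Table 1 shows the steps that it replaces.

**Table 1.** Arguments used for each conclusion.

| Conclusion | Lu et al. [1] | Suzuki and Yoshida [7] | This paper |
|---|---|---|---|
| Estimation consistency | Bound on a sphere, then convexity | Comparison with $\theta_0$ | (6) at $\theta_0$ |
| Selection consistency | Root-$n$ rate, then stationarity for scalars and for groups | Rate, then stationarity | (6) at the projection of $\hat\theta_{\rho\tau}$ |
| Oracle property | Stationarity, then a partitioned inverse | Nonvanishing of active estimates, block expansion, then stationarity | (6) at the projection of $\hat\theta$ |

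The choice of projection matters. Simply setting the null coordinates of the minimizer to zero, as in the sparsity lemma of [5], leaves a cross term containing the error in the other coordinates. That error must then be bounded first. With the orthogonal projection, this cross term vanishes. Moreover, since the penalty is never differentiated, scalars and groups need no separate treatment, and the active estimates need not be shown to be nonzero.

Condition C is a real restriction, both in [1] and here. The likelihood of model (1) depends on the last diagonal entry of $\Gamma$ only through its square. If that entry is zero, its score vanishes and the Fisher information is singular; see Ekvall and Bottai [10] for this phenomenon. Standard likelihood theory therefore does not supply Condition C for the full maximum likelihood estimator when that random effect is absent. We make no claim about the limit distribution when Condition C fails. The remark after the proof shows that selection consistency holds under weaker assumptions.

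## Appendix A: Proof of Theorem 1

Write $t=\hat\theta_{\rho\tau}$. Give $\mathbb R^p$ the inner product $\langle x,y\rangle_n=nx^T\hat\Omega y$, with norm $\|\cdot\|_n$. Let $P$ be the orthogonal projection, in this inner product, onto the true model $M=\{x:x_b=0\}$. If $s_-$ and $s_+$ are the smallest and largest eigenvalues of $\hat\Sigma^{1/2}$, then

$$s_-\|x\|_n\le n^{1/2}\|x\|\le s_+\|x\|_n. \tag{3}$$

Put

$$R=\|\hat\theta-\theta_0\|_n,\qquad L=(np)^{1/2}a_ns_+,\qquad K=n^{1/2}b_ns_-.$$

By Condition C, $R=O_p(1)$ and $s_\pm$ converge in probability to positive constants. Hence $L=o_p(1)$, and in parts (2) and (3) also $K\xrightarrow{P}\infty$.

We have $Q(x)=\|\hat\theta-x\|_n^2+A(x)+B(x)$, where $A$ and $B$ are the sums of $n\lambda_g\|x_g\|$ over $\mathcal A$ and $\mathcal B$. The triangle inequality, the Cauchy–Schwarz inequality and (3) give

$$A(x)-A(y)\le na_np^{1/2}\|x_a-y_a\|\le L\|x-y\|_n. \tag{4}$$

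Since $Px$ is the point of $M$ nearest to $x$,

$$B(x)\ge nb_n\|x_b\|\ge K\|x-(x_a,0)\|_n\ge K\|x-Px\|_n. \tag{5}$$

Let $v\in M$, so that $B(v)=0$. In the inequality $Q(t)\le Q(v)$, expand $\|(\hat\theta-v)-(t-v)\|_n^2$ and apply (4) and (5). This gives

$$\boxed{\;\|t-v\|_n^2+K\|t-Pt\|_n\le2\langle\hat\theta-v,\,t-v\rangle_n+L\|t-v\|_n\quad\text{for all }v\in M.\;} \tag{6}$$

**(1)** Take $v=\theta_0$. The right side of (6) is at most $(2R+L)\|t-\theta_0\|_n$, so $\|t-\theta_0\|_n\le2R+L=O_p(1)$. By (3), $t-\theta_0=O_p(n^{-1/2})$.

**(2)** Take $v=Pt$. The vector $t-Pt$ is orthogonal to $\theta_0-Pt\in M$, so

$$\langle\hat\theta-Pt,\,t-Pt\rangle_n=\langle\hat\theta-\theta_0,\,t-Pt\rangle_n\le R\|t-Pt\|_n.$$

Thus (6) gives $K\|t-Pt\|_n\le(2R+L)\|t-Pt\|_n$. On the event $\{K>2R+L\}$, whose probability tends to one, this forces $t=Pt$, that is, $t_b=0$.

**(3)** Take $v=P\hat\theta$. On the same event, $t-P\hat\theta$ lies in $M$ and is therefore orthogonal to $\hat\theta-P\hat\theta$. The inner product in (6) vanishes, leaving $\|t-P\hat\theta\|_n\le L$. By (3) and $P\theta_0=\theta_0$,

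$$t-\theta_0=P(\hat\theta-\theta_0)+o_p(n^{-1/2}).$$

For any $x$, the orthogonality of $x-Px$ to $M$ reads $(\hat\Omega x)_a=\hat\Omega_{aa}(Px)_a$. Hence

$$n^{1/2}(t_a-\theta_{0a})=(\hat\Omega_{aa})^{-1}\big[\hat\Omega\,n^{1/2}(\hat\theta-\theta_0)\big]_a+o_p(1).$$

By Condition C and Slutsky's theorem, the vector in brackets converges in distribution to $N(0,\Omega\Sigma\Omega)=N(0,\Omega)$, so its $a$-part converges to $N(0,\Omega_{aa})$. Continuity of matrix inversion gives $(\hat\Omega_{aa})^{-1}\xrightarrow{P}(\Omega_{aa})^{-1}$. The left side therefore converges to the centered normal law with covariance $(\Omega_{aa})^{-1}\Omega_{aa}(\Omega_{aa})^{-1}=(\Omega_{aa})^{-1}$. ∎

**Remark.** Part (2) uses only (6) and $\Pr(K>2R+L)\to1$. The Cauchy–Schwarz inequality gives $\|z_a\|^4\le(z_a^T\hat\Sigma_{aa}z_a)(z^T\hat\Omega z)$ for every $z$, so (4) remains true if $s_+$ in the definition of $L$ is replaced by the largest eigenvalue of $(\hat\Sigma_{aa})^{1/2}$. Under the same conditions on the weights, selection consistency thus holds whenever $\hat\Sigma$ is positive definite with probability tending to one and $\hat\Omega$, $\hat\Sigma_{aa}$ and $R$ are bounded in probability. These assumptions allow $\hat\Omega$ to have a singular limit.
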